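\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Lp}{Lip}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Lipschitz regularized models converge]{Lipschitz regularized models converge:\\ a proof by Markov's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorems of Finlay, Calder, Abbasi and Oberman on the convergence of Lipschitz regularized models. The only tail bound is Markov's inequality, applied once, and convexity is used only at a midpoint. The proof needs no regularity of the labels, and it improves the exponent in the rate from $1/(m+2)$ to $1/(m+1)$, where $m$ is the dimension of the data manifold.
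\end{abstract}

\maketitle

\section{Introduction}

In this note we simplify the proof that Lipschitz regularized models converge. Finlay et al.~\cite[Theorems 4.7 and 4.8]{FCAO} showed that minimizers of the Lipschitz penalized training loss converge uniformly on the data manifold, with a rate when the loss is strongly convex. We derive both theorems from one estimate, which is proved from scratch in half a page. We round the model to a step function, and we apply Markov's inequality to a sum of exponentials indexed by the possible step functions. The penalty cancels before any rounding takes place, so one finite family serves for every Lipschitz constant.

The proof in \cite{FCAO} rests on a discrepancy lemma for the empirical measure. On a cube, that lemma is obtained from Bernstein's inequality for the number of samples in each cell. Its extension to a manifold is sketched using a partition of unity, the exponential map and the Rauch comparison theorem. Separate arguments then give uniqueness, convergence of the functionals, and quadratic growth at the minimizer. Here the discrepancy lemma, the cell counts and the Riemannian geometry are all absent. Uniqueness and quadratic growth become a single midpoint inequality, and no limit of the empirical functionals is taken.

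Existing results can replace parts of the original proof. The discrepancy lemma can be traded for the Wasserstein estimates of Boissard \cite{Boissard} or Weed and Bach \cite{WB}, which contain the same difficulty. The shortest substitute we know is the partition argument of Xu and Mannor \cite{XM}, which also avoids Riemannian geometry and relies on the Bretagnolle--Huber--Carol inequality. These arguments, like that of \cite{FCAO}, need $x\mapsto\ell(u(x),y(x))$ to be nearly constant on cells. This is a condition on the labels $y$ which does not appear in the theorems. For general labels one must partition the label space too, and its dimension enters the exponent. Rounding only the model avoids the issue. Von Luxburg and Bousquet \cite{vLB} and Gottlieb et al.~\cite{GKK} allow arbitrary scalar labels, and bound the risk of Lipschitz models by passing from covering numbers to Rademacher complexities. We do not need the second step.

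The devices we use are classical, and our contribution is to show that they suffice. Rounding a Lipschitz function on a net goes back to Kolmogorov and Tikhomirov \cite{KT}. Barron \cite{Barron} and Lee et al.~\cite{LBW} obtained fast rates by absorbing the variance of the excess loss into its mean, and Liang et al.~\cite{LRS} express this through a subtracted quadratic term. Bartlett et al.~\cite{BJM} derive the variance bound from a midpoint comparison. Closest in method are van Erven et al.~\cite{vE} and Mehta \cite{Mehta}, who combine exponential moments with nets for unpenalized problems. Yang et al.~\cite{YLZ} allow a convex penalty, for smooth losses in finite dimensions, using a concentration inequality for random vectors.

One point in the statement needs a correction. By a convention in \cite{FCAO}, all constants depend on the manifold alone. Read in this way, the rate theorem is false for large penalties. We prove it with constant $1$ once $t\log(n)/n$ is small, and with an explicit problem dependent constant for all $n\geq2$ and $t>0$. Section~\ref{sec:constants} shows that such a dependence is necessary.

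\section{Variational problems with a Lipschitz penalty}\label{sec:setting}

Let $X=[0,1]^d$, and let the label space $Y\subset\R^D$ be compact and convex, with more than one point. Both carry fixed norms. The data $x_1,x_2,\dots$ are independent with density $\rho$ on a compact smooth manifold $\M\subset X$ of dimension $m\geq1$. We write $d\rho=\rho\,dVol$ and $\|w\|_\rho^2=\int_\M\|w\|_Y^2\,d\rho$. The label function $y:X\to Y$ is any Borel map.

As in \cite{FCAO}, the loss $\ell:Y\times Y\to[0,\infty)$ is Lipschitz and vanishes exactly on the diagonal. Let $K$ be a Lipschitz constant for $\ell$ in each argument, and let $B=\max\ell$. Convexity always refers to the first argument. Of strong convexity with parameter $\theta>0$ we use only the midpoint case,
\begin{equation}\label{eq:strong}
\ell(a,z)+\ell(b,z)-2\ell\left(\tfrac{a+b}{2},z\right)\geq\tfrac{\theta}{4}\|a-b\|_Y^2\qquad(a,b,z\in Y).
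\end{equation}
The letter $C$ denotes constants depending only on $\M$, $Y$ and $\ell$, whose value may vary between occurrences.

Fix $\lambda>0$. For Lipschitz $u:X\to Y$ define
\[
J_n[u]=\frac1n\sum_{i=1}^n\ell(u(x_i),y(x_i))+\lambda\Lp(u),
\qquad
J[u]=\int_\M\ell(u,y)\,d\rho+\lambda\Lp(u).
\]
Both functionals are lower semicontinuous under uniform convergence, and their sublevel sets are compact by the Arzel\`a--Ascoli theorem. Hence they have minimizers. We fix a minimizer $u^\lambda$ of $J$, and $u_n$ denotes any minimizer of $J_n$. Comparing $u_n$ with a constant, and with $y$ if $y$ is Lipschitz, gives
\begin{equation}\label{eq:apriori}
\Lp(u_n)\leq\Lambda:=\min\{B/\lambda,\ \Lp(y)\},
\end{equation}
where $\Lp(y)=\infty$ is allowed.

\section{Lipschitz regularization leads to convergence}\label{sec:main}

Convexity enters only through the following inequality.

\begin{lemma}\label{lem:mid}
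Every Lipschitz $u:X\to Y$ satisfies
\begin{equation}\label{eq:mid}
\int_\M\Big[\ell(u,y)+\ell(u^\lambda,y)-2\ell\big(\tfrac{u+u^\lambda}{2},y\big)\Big]d\rho\leq J[u]-J[u^\lambda].
\end{equation}
\end{lemma}

\begin{proof}
Since $\Lp$ is convex, the integral is at most $J[u]+J[u^\lambda]-2J[\frac{u+u^\lambda}{2}]$, and $J[\frac{u+u^\lambda}{2}]\geq J[u^\lambda]$.
\end{proof}

The next three statements correspond to Theorem 4.7, Theorem 4.8 and Corollary 4.9 of \cite{FCAO}.

\begin{theorem}\label{thm:conv}
Let $\ell$ be strictly convex and let $\inf_\M\rho>0$. Almost surely, every sequence of minimizers $u_n$ converges to $u^\lambda$ uniformly on $\M$, and the limit of any subsequence that converges uniformly on $X$ minimizes $J$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $\ell$ be strongly convex with parameter $\theta$. Let $n\geq2$, $t>0$ and $\tau=t\log(n)/n$. With probability at least $1-2t^{-\frac{m}{m+2}}n^{-(t/2-1)}$, every minimizer $u_n$ satisfies both
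\begin{align}
\frac\theta2\|u_n-u^\lambda\|_\rho^2&\leq C(1+\Lambda)\,\tau^{\frac1{m+1}},\label{eq:fast}\\
\frac\theta2\|u_n-u^\lambda\|_\rho^2&\leq C_*\lambda^{-1}J[u^\lambda]\,\tau^{\frac1{m+2}}.\label{eq:rate}
\end{align}
If $\tau\leq\tau_0$, then $C_*$ can be replaced by $1$. The constants $C_*,\tau_0>0$ do not depend on $n$ or $t$.
\end{theorem}

The bound \eqref{eq:rate} is the one stated in \cite{FCAO}, with $c=1/2$ in the probability. No lower bound on $\rho$ is required. With such a bound, the rate passes to the uniform norm.

\begin{corollary}\label{cor:sup}
Assume also that $\rho_0=\inf_\M\rho>0$. Put $S_n=\|u_n-u^\lambda\|_{L^\infty(\M)}$ and $L_n=\Lp(u_n-u^\lambda)$, and let $\delta$ be the right side of \eqref{eq:fast} or of \eqref{eq:rate}. On the event of Theorem~\ref{thm:rate},
\[
S_n^{m+2}\leq C\rho_0^{-1}L_n^m\,\delta\quad\text{if }S_n\leq L_n,
\qquad
S_n^2\leq C\rho_0^{-1}\delta\quad\text{if }S_n\geq L_n.
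\]
\end{corollary}

The corollary is proved in \S\ref{sec:interp}. Both theorems come from the following estimate, which does not use convexity.

\begin{lemma}\label{lem:key}
Let $n\geq2$, $t\geq1$, $0<h\leq1$ and $0<\eta\leq1/B$. With probability at least $1-n^{-t}$, every minimizer $u_n$ satisfies
\begin{equation}\label{eq:key}
J[u_n]-J[u^\lambda]\leq\eta K^2\|u_n-u^\lambda\|_\rho^2+4Kh\Lp(u_n)+\frac{Ct\log n}{\eta nh^m}.
\end{equation}
\end{lemma}

The three terms account for the variance, the error of rounding at scale $h$, and the number of rounded models. The proof is in \S\ref{sec:key}. Each theorem amounts to a choice of $h$ and $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Take $t=2$ and $h=B\eta=n^{-1/(m+2)}$. By \eqref{eq:apriori}, the right side of \eqref{eq:key} is at most $C(1+\Lambda)h\log n$, which tends to zero. By the Borel--Cantelli lemma, almost surely $J[u_n]\to J[u^\lambda]$ for every sequence of minimizers.

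By lower semicontinuity, any uniform subsequential limit $u$ minimizes $J$. Then \eqref{eq:mid} and strict convexity give $u=u^\lambda$ almost everywhere for $\rho$. Both maps are continuous and $\rho>0$, so they agree on $\M$. By \eqref{eq:apriori}, every subsequence of $u_n$ has a uniformly convergent subsequence. Hence $u_n\to u^\lambda$ uniformly on $\M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $t<1$ the stated probability is negative. For $t\geq1$ we have $n^{-t/2}\leq2^{-t/2}\leq2/t$, so an event of probability at least $1-n^{-t}$ suffices.

Take $h=\min\{1,\tau\}^{1/(m+1)}$ and $\eta=\min\{1/B,\theta/(8K^2)\}$. If $\tau\leq1$, then $\tau h^{-m}=h$, and \eqref{eq:strong}, \eqref{eq:mid} and \eqref{eq:key} give
\begin{equation}\label{eq:absorb}
\frac\theta4\|u_n-u^\lambda\|_\rho^2\leq J[u_n]-J[u^\lambda]\leq\frac\theta8\|u_n-u^\lambda\|_\rho^2+4Kh\Lp(u_n)+Ch.
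\end{equation}
Therefore $\frac\theta2\|u_n-u^\lambda\|_\rho^2\leq C(1+\Lambda)h$. This bound also holds for $\tau>1$, since then $h=1$ and $Y$ is bounded. This proves \eqref{eq:fast}.

If $J[u^\lambda]>0$, the same bound and $h\leq\tau^{1/(m+2)}$ give \eqref{eq:rate} with
\begin{equation}\label{eq:Cstar}
C_*=\frac{C(1+\Lambda)}{\lambda^{-1}J[u^\lambda]}.
\end{equation}
For $\tau\leq\tau_0:=C_*^{-(m+1)(m+2)}$ we even have $C_*h\leq\tau^{1/(m+2)}$, so $C_*$ can be replaced by $1$. If $J[u^\lambda]=0$, then almost surely $J_n[u_n]=J_n[u^\lambda]=0$. Both maps are then the constant $y(x_1)$, and \eqref{eq:rate} is trivial.
\end{proof}

\section{Dependence of the constants}\label{sec:constants}

This section is not used in the proofs.

\textbf{Small penalties.}
The quantity $\lambda^{-1}J[u^\lambda]=\min_u\{\lambda^{-1}\int_\M\ell(u,y)\,d\rho+\Lp(u)\}$ is nonincreasing in $\lambda$. So for Lipschitz labels, the case covered by the argument in \cite{FCAO}, \eqref{eq:apriori} and \eqref{eq:Cstar} show that one pair $C_*,\tau_0$ serves for all $0<\lambda\leq1$.

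For arbitrary labels and $\tau\leq1$, put $E=J[u_n]-J[u^\lambda]$. Then \eqref{eq:absorb} gives $E\leq8Kh\Lp(u_n)+Ch$, while $\lambda\Lp(u_n)\leq J[u^\lambda]+E$. Hence, as soon as $16Kh\leq\lambda$,
\[
\frac\theta2\|u_n-u^\lambda\|_\rho^2\leq2E\leq C\big(1+\lambda^{-1}J[u^\lambda]\big)\,\tau^{\frac1{m+1}},
\]
with $C$ independent of $\lambda$, $y$ and $\rho$.

\textbf{The constant must depend on the problem.}
Let $Y=[0,1]$ and $\ell(a,b)=(a-b)^2$, so that $K=\theta=2$, and let $\lambda>2\diam X$. Replacing a nonconstant $u$ by one of its values lowers both functionals. Thus $u_n$ is the sample mean of the labels, $u^\lambda$ is their expectation, and $J[u^\lambda]$ is their variance. Take $n=2$, and suppose that \eqref{eq:rate} holds with failure probability at most $2t^{-m/(m+2)}2^{1-ct}$, for fixed $C_*$ and $c>0$.

First let $y$ be Lipschitz with positive variance. For some $\delta>0$ independent of $\lambda$, the left side of \eqref{eq:rate} exceeds $\delta$ with probability greater than $\delta$. Fix $t$ so that the permitted failure probability is below $\delta$. As $\lambda\to\infty$ the right side tends to zero, a contradiction.

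Next fix $\lambda$, let $y$ be the indicator of a set of probability $p$, and take $t=1/p$. The left side equals $(1-p)^2$ with probability at least $p^2$, which exceeds the permitted failure probability for small $p$. The right side is $O(p^{1-1/(m+2)})$, again a contradiction.

So the constants can be uniform neither in $\lambda$ nor in $y$. The same example explains the restriction $n\geq2$, since the right side of \eqref{eq:rate} vanishes at $n=1$.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}

\begin{proof}
For a Borel function $f:\M\to[-B,B]$ put
\[
G[f]=\int_\M f\,d\rho-\frac1n\sum_{i=1}^nf(x_i)-\eta\int_\M f^2\,d\rho.
\]
We claim that
\begin{equation}\label{eq:G}
\E\,e^{n\eta G[f]}\leq1
\qquad\text{and}\qquad
|G[f]-G[g]|\leq4\sup_\M|f-g|.
\end{equation}
Indeed, $|\eta f|\leq1$ and $e^{-s}\leq1-s+s^2$ for $|s|\leq1$, so
\[
\E\,e^{-\eta f(x_i)}\leq1-\eta\int_\M f\,d\rho+\eta^2\int_\M f^2\,d\rho\leq\exp\left(-\eta\int_\M f\,d\rho+\eta^2\int_\M f^2\,d\rho\right).
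\]
Multiplying over $i$ gives the first claim, by independence. The second follows from $\eta|f^2-g^2|\leq2|f-g|$.

The manifold $\M$ is a finite union of Lipschitz images of $[0,1]^m$, so it contains an $h$-net of at most $Ch^{-m}$ points. The bounded set $Y$ contains a $\frac1n$-net of at most $Cn^D$ points. Let $\pi:\M\to\M$ and $q:Y\to Y$ send each point to a nearest net point, with ties broken in a fixed order. As $u$ ranges over all maps $X\to Y$, the step functions $\hat u=q\circ u\circ\pi$ form a finite, nonrandom family $\F$, and
\[
\log|\F|\leq Ch^{-m}\log n,
\qquad
\sup_\M\|u-\hat u\|_Y\leq h\Lp(u)+\frac1n.
\]

For Borel $v:\M\to Y$ let $f_v=\ell(v,y)-\ell(u^\lambda,y)$, which takes values in $[-B,B]$. By \eqref{eq:G} and Markov's inequality,
\[
\sum_{v\in\F}e^{n\eta G[f_v]}\leq|\F|\,n^t
\]
with probability at least $1-n^{-t}$. On this event every Lipschitz $u:X\to Y$ satisfies
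\[
G[f_u]\leq G[f_{\hat u}]+4K\left(h\Lp(u)+\frac1n\right)\leq\frac{\log|\F|+t\log n}{\eta n}+\frac{4K}{n}+4Kh\Lp(u).
\]
Since $t\geq1$, $h\leq1$ and $\eta\leq1/B$, the two fractions on the right sum to at most $Ct\log(n)/(\eta nh^m)$.

Finally, $J_n[u_n]\leq J_n[u^\lambda]$, and the penalty cancels in $J-J_n$. Hence
\[
J[u_n]-J[u^\lambda]\leq(J-J_n)[u_n]-(J-J_n)[u^\lambda]=G[f_{u_n}]+\eta\int_\M f_{u_n}^2\,d\rho.
\]
Since $|f_{u_n}|\leq K\|u_n-u^\lambda\|_Y$ pointwise, \eqref{eq:key} follows.
\end{proof}

\begin{remark}
For Lipschitz labels the dimension of $Y$ plays no role. Comparison with $y$ shows that $\Lp(u_n)$ and $\Lp(u^\lambda)$ are at most $\Lp(y)$, so $f_{u_n}$ is $4K\Lp(y)$-Lipschitz. We may then round the scalar function $f_{u_n}\circ\pi$ to multiples of $B/n$, instead of rounding $u_n$. There are at most $(2n+1)^{Ch^{-m}}$ outcomes, and the error is at most $4Kh\Lp(y)+B/n$. The same proof gives \eqref{eq:key} with $4\Lp(y)$ in place of $\Lp(u_n)$, and with $C$ depending only on $\M$. In this case both theorems hold for any compact convex subset $Y$ of a normed space, and the constant $C$ in \eqref{eq:fast} depends only on $\M$, $K$, $B$ and $\theta$.
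\end{remark}

\section{From the mean square rate to the uniform rate}\label{sec:interp}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
This is the usual interpolation argument, as in \cite[Appendix A]{FCAO}. Assume $S_n>0$, and let $\|u_n-u^\lambda\|_Y$ attain the value $S_n$ at $x_0\in\M$. Put $s=S_n/(2L_n)$ if $S_n\leq L_n$, and $s=1/2$ otherwise. Then $\|u_n-u^\lambda\|_Y\geq S_n/2$ within distance $s$ of $x_0$. Since $\M$ is compact and smooth, this part of $\M$ has volume at least $s^m/C$. Thus
\[
\rho_0S_n^2s^m\leq C\|u_n-u^\lambda\|_\rho^2\leq C\delta,
\]
which gives both bounds.
\end{proof}

\end{document}
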